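\documentclass[12pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}

\title{The Price of Sharing Incentives in\\ Egalitarian Resource Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who pool a resource over several rounds want the outcome to be fair, and also want to do about as well as they would alone. For the offline setting with capped demands, Li, Plaxton, and Sinha showed that the lexicographic maximin mechanism is envy-free, non-wasteful, and group strategyproof, and gives each agent at least half of their stand-alone utility. They also showed that exact maximin fairness rules out any factor $z>1/2$. We determine what such a factor costs for deterministic mechanisms. The largest fraction of their lexicographic maximin utility that can be guaranteed to every agent is exactly $2\sqrt{z(1-z)}$. For envy-free mechanisms it is exactly $(1-z)/z$, and no strategyproof mechanism does better. For non-wasteful group strategyproof mechanisms it is zero for every $z>1/2$, even with equal endowments. This collapse disappears if only the maximin value is to be approximated: we give a non-wasteful, group strategyproof, envy-free, and resource monotonic mechanism whose worst-case ratio is within a factor of four of the best possible for any mechanism.
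\end{abstract}

\section{Introduction}

A shared computing cluster has to satisfy its members in two ways. Each member should receive a fair part of the pool, and no member should regret having contributed to it. When demands vary over time these goals conflict. A member who is well served in quiet rounds still has a claim on their own machines in busy rounds, although an egalitarian would hand those machines to someone else.

We study this conflict in the offline model of Li, Plaxton, and Sinha~\cite{LPS}. Each agent owns a fixed fraction of the supply in every round and reports all of their demands in advance. Utility is the amount received, capped by the demand in each round, and there are no payments. An allocation has $z$-sharing incentives ($z$-SI) if every agent gets at least $z$ times the utility of keeping their own resources.

Li et al.\ prove that the frugal lexicographically maximin fair (LMMF) mechanism is non-wasteful (NW), envy-free (EF), resource monotonic (RM), population monotonic, group strategyproof (GSP), and $\frac12$-SI. They also prove that no maximin fair (MMF) mechanism is $z$-SI for $z>\frac12$. That bound concerns exact fairness. It leaves open whether a small concession in fairness buys a large improvement in $z$, and whether the game-theoretic properties survive the concession.

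Call an allocation $\rho$-LMMF if every agent gets at least $\rho$ times their LMMF utility. For every $z$ in $(\frac12,1]$, we find the largest $\rho$ for which a deterministic $z$-SI mechanism can be $\rho$-LMMF, in each of three classes.
\begin{center}
\begin{tabular}{lcl}
Further requirement & Largest $\rho$ & Reference\\ \hline
none & $2\sqrt{z(1-z)}$ & Theorems~\ref{thm:circle} and~\ref{thm:circleLB}\\
EF & $(1-z)/z$ & Theorems~\ref{thm:EF} and~\ref{thm:EFLB}\\
NW and GSP & $0$ & Theorem~\ref{thm:GSPLB}
\end{tabular}
\end{center}
At $z=\frac12$, the mechanism of Li et al.\ achieves $\rho=1$ in all three classes. Our positive results allow arbitrary endowments and produce NW allocations. Our negative results hold with equal endowments, when the numbers of agents and rounds are unrestricted.

{\bf Related work.}
The closest work is that of Li et al.~\cite{LPS}, who build on the egalitarian solution of Bogomolnaia and Moulin~\cite{BM} and the lexicographic flows of Megiddo~\cite{Meg}. Besides the bound above, they show that no strategyproof (SP) mechanism is maximin fair subject to being $1$-SI. Chandramouli and Sethuraman~\cite{CS} establish group strategyproofness of egalitarian mechanisms in related rationing models.

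Freeman et al.~\cite{FZCL} study the online problem, where max-min fairness applied separately to each round is SP, NW, and $1$-SI. The Karma mechanism of Vuppalapati et al.~\cite{Karma} guarantees each agent a fraction of their share in each round and uses the rest to even out cumulative allocations. One case of our GSP mechanism is an offline version of this idea. Zahedi and Freeman~\cite{ZF} strengthen sharing incentives in the online model to credit fairness, and show that no anonymous mechanism combines it with efficiency and SP.

Cole et al.~\cite{CGG} measure a mechanism agent by agent against a fair benchmark, as we do; their benchmark is proportional fairness. Other approximations of lexicographic maximin fairness compare sorted utility vectors~\cite{KRT,HHAS}. Optimal tradeoffs of a similar kind are known in other models, for example between approximate envy-freeness and Nash welfare for indivisible goods~\cite{FMP}.

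{\bf Significance of our work.}
Our first contribution is to show that the conflict between fairness and sharing incentives is mild in itself. The frontier is the quarter circle $\rho^2+(2z-1)^2=1$. For example, every agent can simultaneously be given $4/5$ of their stand-alone utility and $4/5$ of their LMMF utility.

Our second contribution is to measure what the game-theoretic properties add to this conflict. Under EF, the best common factor falls from $4/5$ to $(\sqrt5-1)/2$, and no SP mechanism exceeds the latter value. Under NW and GSP there is no tradeoff at all: a mechanism that is $0.501$-SI must, on some instances, give an agent an arbitrarily small fraction of their LMMF utility. This theorem assumes no form of anonymity, envy-freeness, continuity, or monotonicity. Thus, among NW and GSP mechanisms, the factor $\frac12$ of Li et al.\ remains optimal when the LMMF utilities are relaxed by any constant factor.

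Our third contribution is to show that this collapse does not affect the maximin value. For every $z$ in $[\frac12,1)$, we give a $z$-SI mechanism that is NW, GSP, EF, and RM, and that achieves at least a $\frac12\sqrt{(1-z)/z}$ fraction of the maximin value. No $z$-SI mechanism improves this guarantee by more than a factor of four. The proofs are collected in the appendix.

\section{Preliminaries}

We use the model of~\cite{LPS}, in which each round is an object. An instance $I=(A,B,\alpha,\beta,d)$ has finite sets $A$ of agents and $B$ of objects, endowments $\alpha(a)>0$, supplies $\beta(b)\ge0$, and demands $d(a,b)\ge0$. Only relative endowments matter, so we take $\alpha(A)=1$. A function applied to a set denotes the corresponding sum, and $y_+$ denotes $\max(y,0)$.

An allocation is a function $\mu:A\times B\to\mathbb{R}_{\ge0}$ with $\mu(A,b)\le\beta(b)$ for all $b$. Agent $a$ has utility $u(\mu,d,a)=\sum_b\min(\mu(a,b),d(a,b))$. We say that $a$ is \emph{satiated} on $b$ if $\mu(a,b)\ge d(a,b)$, that $b$ is \emph{exhausted} if $\mu(A,b)=\beta(b)$, and that $b$ is \emph{uncontested} if $d(A,b)\le\beta(b)$.

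It is often convenient to divide by endowments. We write
\[
x_a(b)=\frac{\mu(a,b)}{\alpha(a)},\quad
\delta_a(b)=\frac{d(a,b)}{\alpha(a)},\quad
v_a=\frac{u(\mu,d,a)}{\alpha(a)},\quad
\sigma_a=\sum_b\min(\beta(b),\delta_a(b)).
\]
We call $x_a$ the \emph{bundle} and $v_a$ the \emph{level} of $a$. The stand-alone utility of $a$ is $\alpha(a)\sigma_a$. Since $\alpha(A)=1$, the supply constraint says that the $\alpha$-weighted average of the $x_a(b)$ is at most $\beta(b)$.

{\bf Desiderata for allocations.}
An allocation is frugal if $\mu\le d$, in which case $v_a=x_a(B)$. It is NW if it is frugal and all agents are satiated on every object that is not exhausted. In particular, an NW allocation satiates everyone on an uncontested object. An allocation is EF if $v_a\ge\sum_b\min(x_{a'}(b),\delta_a(b))$ for all $a$ and $a'$, and it is $z$-SI if $v_a\ge z\sigma_a$ for all $a$. It is LMMF if its vector of levels, sorted in increasing order, is lexicographically largest.

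\begin{lemma}[Li et al.~{\cite[Section~3]{LPS}}]\label{lem:LPS}
Every instance has a frugal LMMF allocation, and each agent $a$ has the same level $\Lambda_a$ in all LMMF allocations. A frugal LMMF allocation is NW and $\frac12$-SI. If it gives agent $a'$ a positive amount of $b$, then it satiates on $b$ every agent $a$ with $\Lambda_a<\Lambda_{a'}$.
\end{lemma}

We let $\ell_a$ denote the bundle of $a$ in a fixed frugal LMMF allocation. An allocation is $\rho$-LMMF if $v_a\ge\rho\Lambda_a$ for all $a$, and $\rho$-MMF if $\min_a v_a\ge\rho\min_a\Lambda_a$. The first property implies the second. We use Lemma~\ref{lem:witness} to certify that an LMMF utility is large.

\begin{lemma}\label{lem:witness}
Suppose that endowments are equal and some allocation gives every agent $a$ utility at least $\min(1,d(a,B))$. Then so does every LMMF allocation.
\end{lemma}

{\bf Desiderata for mechanisms.}
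A mechanism $M$ maps each instance $I$ to a nonempty set $M(I)$ of allocations. It has one of the above properties if all of its outputs do. We do not consider guarantees that hold only in expectation.

Let $I'$ differ from $I$ only in the demands of a set $K$ of agents, and let $\mu\in M(I)$ and $\mu'\in M(I')$. Mechanism $M$ is GSP if it never happens that $u(\mu',d,a)\ge u(\mu,d,a)$ for all $a$ in $K$, with at least one inequality strict. As in~\cite{LPS}, a deviating coalition may thus contain indifferent members. The mechanism is SP if this condition holds for $|K|=1$. It is RM if increasing supplies never lowers the utility of an agent.

{\bf Fixed points.}
We use Kakutani's theorem~\cite{Kak}: a set-valued map from a nonempty compact convex subset of $\mathbb{R}^k$ to itself has a fixed point if its graph is closed and its values are nonempty and convex.

\section{Approximately Egalitarian Mechanisms}

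Throughout the paper, $c$ denotes $(1-z)/z$. Thus $z(1+c)=1$.

\subsection{An Optimal Unrestricted Mechanism}

\begin{theorem}\label{thm:circle}
Let $\frac12<z\le1$. Every instance has an NW allocation that is $z$-SI and $2\sqrt{z(1-z)}$-LMMF.
\end{theorem}

Given the LMMF levels, such an allocation can be found with one maximum flow computation, followed by handing out leftovers. The work lies in verifying the cut condition. For each cut, we mix the LMMF allocation with the proportional one, using a separate weight for each object.

\subsection{An Optimal Envy-Free Mechanism}\label{sec:EF}

We obtain envy-freeness by offering all agents the same menu and adjusting the menu until supply meets demand, as in a competitive equilibrium from equal incomes~\cite{Var}. Our menu is described by thresholds instead of prices.

Fix $z$ in $(\frac12,1]$ and $T>\max_a\delta_a(B)$. Given thresholds $t\in[0,T]^B$ and $\tau\ge0$, let $B_\tau=\{b: t_b\le\tau\}$ and $D_a(\tau)=\delta_a(B\setminus B_\tau)$. A low threshold marks a scarce object. A bundle $x\in\mathbb{R}_{\ge0}^B$ is \emph{admissible} if
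\[
x(B_\tau)\le(\tau-c\,x(B))_+\qquad\text{for all }\tau\text{ with }0\le\tau<x(B).
\]
Thus a larger bundle must contain less of the scarce objects. Any bundle below an admissible bundle is admissible. Define
\[
f(\tau,D)=\max\{\tau,\;D,\;z(\tau+D)\},\qquad V_a(t)=\inf_{\tau\ge0}f(\tau,D_a(\tau)).
\]
A bundle $x\le\delta_a$ is \emph{greedy} for $a$ if $x(B)=V_a(t)$, and $x(b')=\delta_a(b')$ whenever $x(b)>0$ and $t_{b'}>t_b$.

\begin{lemma}\label{lem:greedy}
For every $t$ and $a$, the greedy bundles for $a$ form a nonempty convex set. Each of them is admissible, and no admissible $x\le\delta_a$ has $x(B)>V_a(t)$. A greedy bundle satiates $a$ on every $b$ with $t_b>V_a(t)$.
\end{lemma}

\begin{lemma}\label{lem:clear}
There are thresholds $t$ and an allocation in which every agent has a greedy bundle and every object $b$ with $t_b<T$ is exhausted.
\end{lemma}

\begin{theorem}\label{thm:EF}
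Let $\frac12<z\le1$. Any allocation as in Lemma~\ref{lem:clear} is NW, EF, $z$-SI, and $\frac{1-z}{z}$-LMMF.
\end{theorem}

\subsection{A Group Strategyproof Mechanism}

We now divide each object by a parametric rationing rule, in the spirit of Young~\cite{You} and of Moulin and Sethuraman~\cite{MS}. The ration of an agent depends on their total utility. Objects with zero supply are ignored.

Fix $\theta$ and $s$ in $(0,1]$. Let $h$ be the step function with value $\infty$ on $[0,1)$, value $1$ on $(1,1/s)$, and value $1-\theta$ on $(1/s,\infty)$. We regard $h$ as set-valued: at a jump, it takes all values between the two one-sided limits, inclusive. Let $\M_{\theta,s}(I)$ be the set of NW allocations for which there are thresholds $t_b>0$ such that, for all $a$ and $b$,
\begin{equation}\label{eq:ration}
x_a(b)=\min(\delta_a(b),\kappa\,\beta(b))\quad\text{for some }\kappa\in h(v_a/t_b).
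\end{equation}
In words, agents below the threshold are satiated, agents moderately above it may keep their own share, and agents far above it may keep a $1-\theta$ fraction of their share. The case $s=1$ is the offline version of Karma mentioned earlier.

\begin{lemma}\label{lem:nonempty}
The set $\M_{\theta,s}(I)$ is nonempty for every instance $I$.
\end{lemma}

\begin{theorem}\label{thm:GSP}
Mechanism $\M_{\theta,s}$ is NW, EF, GSP, and RM.
\end{theorem}

\begin{theorem}\label{thm:MMF}
Let $\frac12\le z<1$. If $\theta s=c$, then $\M_{\theta,s}$ is $z$-SI. Moreover, $\M_{c,1}$ is $c$-MMF and $\M_{\sqrt c,\sqrt c}$ is $\frac12\sqrt c$-MMF.
\end{theorem}

\section{Impossibility Results}

All instances in this section have $n$ agents with equal endowments. The \emph{share} of object $b$ is $\beta(b)/n$.

Theorem~\ref{thm:circleLB} shows that Theorem~\ref{thm:circle} is tight even for the weaker MMF benchmark. Since $2\sqrt{z(1-z)}=2z\sqrt c$, it also shows that Theorem~\ref{thm:MMF} is tight up to a factor of four. The instance adapts the example of Li et al.\ by varying the sizes of its two groups.

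\begin{theorem}\label{thm:circleLB}
Let $\frac12<z\le1$ and $\rho>2\sqrt{z(1-z)}$. Some instance has no allocation that is $z$-SI and $\rho$-MMF.
\end{theorem}

Theorem~\ref{thm:EFLB} shows that Theorem~\ref{thm:EF} is tight. An agent with a small demand can imitate, or envy, an agent with a large one. Hence small demands must be met in full.

\begin{theorem}\label{thm:EFLB}
Let $\frac12<z\le1$ and $0<\rho\le1$. If a $z$-SI and $\rho$-LMMF mechanism is EF or SP, then $\rho\le(1-z)/z$.
\end{theorem}

\begin{theorem}\label{thm:GSPLB}
Let $\frac12<z\le1$ and $\rho>0$. No mechanism is NW, GSP, $z$-SI, and $\rho$-LMMF.
\end{theorem}

We outline the proof of Theorem~\ref{thm:GSPLB}. Suppose that some agents have LMMF utility at least $1$, but that the mechanism holds them to about $y$, which is also roughly their stand-alone utility. Let them compete for new objects with a crowd whose utility is at most slightly less than $y$. Because $z>\frac12$, they must receive part of the new objects. Using GSP, we remove most of the crowd without returning this part. One remaining member of the crowd is then held below $y$ by a constant factor, although an LMMF allocation would pass enough down to give this member utility $1$. We repeat the argument with such members.

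To make this precise, fix a mechanism that is NW, GSP, and $z$-SI. Given the agents, objects, and supplies, select an output $\mu_d$ for each demand profile $d$, and write $U_d(a)=\mu_d(a,B)$. Lemma~\ref{lem:tools} lists the changes of profile that we use. Part~(ii) is an instance of the familiar fact that group strategyproofness implies a form of non-bossiness~\cite{SS}.

\begin{lemma}\label{lem:tools}
Let $d$ and $d'$ be profiles and let $a$ be an agent.
\begin{enumerate}
\item[(i)] If every agent other than $a$ whose demands differ in $d$ and $d'$ has zero demand in $d$, then $u(\mu_{d'},d,a)\le U_d(a)$. In particular, \emph{dismissing} agents, that is, setting their demands to zero, hurts no other agent.
\item[(ii)] If $d'$ differs from $d$ only for $a$, and $\mu_d(a,\cdot)\le d'(a,\cdot)\le d(a,\cdot)$, then $U_{d'}=U_d$.
\item[(iii)] Suppose that $\mu_d(a,b)<d(a,b)$ and that every other object demanded by $a$ is uncontested. If $d'$ is obtained from $d$ by raising $d(a,b)$, then $U_{d'}=U_d$.
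\end{enumerate}
\end{lemma}

Let $\eta=(2z-1)/4$ and $q=1-\eta$, so that $0<\eta\le\frac14$. A \emph{$(k,\varepsilon)$-gadget} consists of a set of agents with a distinguished \emph{root} $r$, a set of objects with a distinguished subset $O$, and a profile $d$. In $d$, only these agents have positive demands, and only for these objects. We require the following.
\begin{enumerate}
\item[(G1)] Every object in $O$ is uncontested, $r$ demands at most $1+\eta$ times the share of each, and $d(r,O)\le(1+\eta)q^k$.
\item[(G2)] $U_d(r)\le d(r,O)+\varepsilon$.
\item[(G3)] $d(r,B)\ge1$, and some frugal allocation gives every agent $a$ utility at least $\min(1,d(a,B))$.
\end{enumerate}

\begin{lemma}\label{lem:gadget}
For all $k\ge0$, $\varepsilon>0$, and $0<\gamma\le\eta/8$, there are a finite list $W$ of positive numbers and an integer $n_0$ with the following property. Suppose that $n\ge n_0$, that $B$ contains a set $B^*$ of objects whose shares are the entries of $W$, and that $F$ is a set of at most $(\eta/8-\gamma)n$ agents. Then there is a $(k,\varepsilon)$-gadget with object set $B^*$ and with at most $\gamma n$ agents, none of them in $F$.
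\end{lemma}

Theorem~\ref{thm:GSPLB} follows from Lemmas~\ref{lem:witness} and~\ref{lem:gadget} by taking $k$ large and $\varepsilon$ small.

\section{Concluding Remarks}

We have determined the exact tradeoff between sharing incentives and agent-by-agent approximation of LMMF for unrestricted mechanisms, for EF mechanisms, and for mechanisms that are NW and GSP. We close with three questions.

First, Theorem~\ref{thm:EFLB} limits SP mechanisms to $\rho\le(1-z)/z$, but we do not claim that the mechanism of Section~\ref{sec:EF} is SP. We do not know whether an SP mechanism attains this bound, or any positive $\rho$, when $z>\frac12$.

Second, a gap of at most a factor of four remains for GSP approximation of the maximin value. Closing it would be interesting, as would efficient algorithms for our two fixed-point constructions.

Third, guarantees in expectation behave differently. Run the LMMF mechanism with probability $2(1-z)$, and max-min fairness in each round separately otherwise. This lottery over SP mechanisms is $z$-SI and $2(1-z)$-LMMF in expectation, which exceeds the bound of Theorem~\ref{thm:EFLB} for $\frac12<z<1$. Can a randomized SP mechanism reach the quarter circle?

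\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:witness}}
\begin{proof}
Suppose that a frugal LMMF allocation gives $a$ utility $\tau<\min(1,d(a,B))$. Let $S$ be the set of agents whose LMMF utility is at most $\tau$. By Lemma~\ref{lem:LPS}, on each object the agents in $S$ are either all satiated or together receive the whole supply. Hence no allocation gives $S$ a larger total utility. But the assumed allocation gives every member of $S$ at least their LMMF utility and gives $a$ strictly more, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:circle}}
\begin{proof}
Let $\rho=2\sqrt{z(1-z)}<1$ and $g_a=\max(z\sigma_a,\rho\Lambda_a)$. Form a network with capacity $\alpha(a)g_a$ from the source to $a$, capacity $d(a,b)$ from $a$ to $b$, and capacity $\beta(b)$ from $b$ to the sink. A flow that saturates the source edges is a frugal allocation with the required levels, and handing out leftovers makes it NW. By the max-flow min-cut theorem, such a flow exists if every $C\subseteq B$ satisfies
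\begin{equation}\label{eq:cut}
\sum_a\alpha(a)(g_a-D_a)_+\le\beta(C),\qquad\text{where }D_a=\delta_a(B\setminus C).
\end{equation}

Fix $C$. Let $\lambda_b=\max\{\Lambda_a:\ell_a(b)>0\}$, with $\lambda_b=0$ if this set is empty. For $H\ge0$, define $P_H(0)=1-z$ and
\[
P_H(\lambda)=\max(1-z,\;\rho-H/\lambda)\qquad\text{for }\lambda>0.
\]
This quantity lies in $[1-z,1)$, is non-decreasing in $\lambda$, and is continuous in $H$. By the intermediate value theorem, there is an $H$ in $[0,\beta(C)]$ such that
\[
H=\sum_{b\in C}(1-p_b)\beta(b),\qquad\text{where }p_b=P_H(\lambda_b).
\]
Define
\[
X_a=\sum_{b\in C}\bigl[p_b\,\ell_a(b)+(1-p_b)\beta(b)\bigr].
\]
Then $X_a\ge0$ and $\sum_a\alpha(a)X_a\le\beta(C)$. So \eqref{eq:cut} follows once we show $D_a+X_a\ge g_a$ for each agent $a$.

If $\Lambda_a=0$, then $\sigma_a=0$ by Lemma~\ref{lem:LPS} and there is nothing to prove. Assume $\Lambda_a>0$ and let $p=P_H(\Lambda_a)$. Note that $D_a\ge\Lambda_a-\ell_a(C)\ge0$.

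\emph{Claim 1: $D_a+X_a\ge\rho\Lambda_a$.} If $\ell_a(b)>0$, then $\lambda_b\ge\Lambda_a$, so $p_b\ge p\ge\rho-H/\Lambda_a$. Hence
\[
X_a\ge(\rho-H/\Lambda_a)\,\ell_a(C)+H\ge\rho\,\ell_a(C).
\]
Adding $D_a\ge\rho(\Lambda_a-\ell_a(C))$ proves the claim.

Let $C_0=\{b\in C:\lambda_b\le\Lambda_a\}$ and $y=\beta(C_0)/\Lambda_a$.

\emph{Claim 2: $py\le(1-z)(1+y)$.} This is clear if $p=1-z$. Otherwise $p=\rho-H/\Lambda_a$. Since $p_b\le p$ on $C_0$, we have $H\ge(1-p)\beta(C_0)$, and so $(1-p)y\le\rho-p<1-p$. Thus $y<1$ and $p(1-y)\le\rho-y$. The inequality of arithmetic and geometric means gives $\rho y\le(1-z)+zy^2$. Therefore
\[
py(1-y)\le\rho y-y^2\le(1-z)(1-y^2),
\]
and dividing by $1-y$ proves the claim.

\emph{Claim 3: $D_a+X_a\ge z\sigma_a$.} For $b$ in $C_0$, the term of $b$ in $X_a$ is at least $(1-z)\ell_a(b)+(1-p)\beta(b)$. For $b$ in $C\setminus C_0$, Lemma~\ref{lem:LPS} gives $\ell_a(b)=\delta_a(b)$. Since $p_b\ge1-z$, the term of such an object is at least $(1-z)\ell_a(b)+z\min(\beta(b),\delta_a(b))$. Claim~2 says that $(1-p)\beta(C_0)\ge z\beta(C_0)-(1-z)\Lambda_a$. Summing over $C$, we obtain
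\[
X_a\ge z\sum_{b\in C}\min(\beta(b),\delta_a(b))-(1-z)(\Lambda_a-\ell_a(C))\ge z(\sigma_a-D_a)-(1-z)D_a.
\]
This proves the claim. Claims~1 and~3 give \eqref{eq:cut}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:greedy}}
\begin{proof}
Write $V=V_a(t)$. We have $V\le f(0,D_a(0))\le\delta_a(B)$. The greedy bundles are the maximizers of $\sum_bt_bx(b)$ over the nonempty polytope $\{x:0\le x\le\delta_a,\ x(B)=V\}$. Hence they form a nonempty convex set.

Since $z(1+c)=1$, for all $\tau<v$ we have
\begin{equation}\label{eq:equiv}
v\le f(\tau,D)\iff v-D\le(\tau-cv)_+.
\end{equation}
Let $x\le\delta_a$ be admissible and let $v=x(B)$. For $\tau<v$ we have $v-D_a(\tau)\le x(B_\tau)\le(\tau-cv)_+$, so $v\le f(\tau,D_a(\tau))$. The last inequality is trivial for $\tau\ge v$. Thus $v\le V$. Conversely, a greedy bundle satisfies $x(B_\tau)=(V-D_a(\tau))_+$, so it is admissible by \eqref{eq:equiv}.

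Finally, let $x$ be greedy with $x(b)<\delta_a(b)$. Then $x$ is supported on $E=\{b':t_{b'}\ge t_b\}$, so $\delta_a(E)>V$. Now $f(\tau,D_a(\tau))$ is at least $\delta_a(E)$ for $\tau<t_b$, and at least $t_b$ for $\tau\ge t_b$. Hence $V\ge\min(\delta_a(E),t_b)$, which forces $V\ge t_b$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clear}}
\begin{proof}
If $\|t-t'\|_\infty\le\varepsilon$, then the set $B_\tau$ for $t$ is contained in the set $B_{\tau+\varepsilon}$ for $t'$, and so $V_a(t')\le V_a(t)+\varepsilon$. Thus $V_a$ is continuous. It follows from the definition that a limit of greedy bundles is greedy for the limiting thresholds.

Consider the pairs $(x,t)$ with $0\le x_a\le\delta_a$ for all $a$ and $t\in[0,T]^B$. Map $(x,t)$ to the set of pairs $(x',t')$ such that each $x'_a$ is greedy for $a$ under $t$, and
\[
t'_b=0\ \text{ if }\sum_a\alpha(a)x_a(b)>\beta(b),\qquad
t'_b=T\ \text{ if }\sum_a\alpha(a)x_a(b)<\beta(b).
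\]
This map has a closed graph and nonempty convex values, so it has a fixed point. At a fixed point no object is over-allocated, because an admissible bundle contains nothing from $B_0$. Every object that is not exhausted has threshold $T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:EF}}
\begin{proof}
We have $v_a=V_a(t)<T$. By Lemma~\ref{lem:greedy}, everyone is satiated on objects with threshold $T$, so the allocation is NW. The coordinatewise minimum of $x_{a'}$ and $\delta_a$ is admissible, so its total is at most $v_a$. Hence the allocation is EF.

Let $\tau<T$. Every agent $a'$ has $x_{a'}(B_\tau)\le\tau$, either because $v_{a'}\le\tau$ or by admissibility. The objects in $B_\tau$ are exhausted, so averaging gives $\beta(B_\tau)\le\tau$. Hence $\sigma_a\le\tau+D_a(\tau)$ and $f(\tau,D_a(\tau))\ge z\sigma_a$. For $\tau\ge T$ we have $f(\tau,D_a(\tau))\ge T>\sigma_a$. Thus $v_a\ge z\sigma_a$, and the allocation is $z$-SI.

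Assume for contradiction that $v_a<c\Lambda_a$ for some $a$; in particular $c>0$. Let $\tau=v_a$, and let $S$ consist of $a$ and all agents who receive a positive amount from $B_\tau$. Every $a'$ in $S$ is satiated outside $B_\tau$. This follows from Lemma~\ref{lem:greedy} for $a$, and from greediness for the others. Every $a'$ in $S$ also has $v_{a'}\le\tau/c$: either $v_{a'}\le\tau$, or admissibility gives $\tau-cv_{a'}>0$.

Let $C$ be the set of $b$ in $B_\tau$ such that $\ell_{a''}(b)>0$ for some agent $a''$ with $\Lambda_{a''}>\tau/c$. Let $a'$ belong to $S$. We consider two cases.

\emph{Case 1: $\Lambda_{a'}\le\tau/c$.} Lemma~\ref{lem:LPS} gives $\ell_{a'}(C)=\delta_{a'}(C)\ge x_{a'}(C)$.

\emph{Case 2: $\Lambda_{a'}>\tau/c$.} Then
\[
\ell_{a'}(C)=\ell_{a'}(B_\tau)\ge\Lambda_{a'}-D_{a'}(\tau)>v_{a'}-D_{a'}(\tau)=x_{a'}(B_\tau)\ge x_{a'}(C).
\]

Case~2 applies to $a$. Since $S$ receives the whole supply of $C$, we get
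\[
\sum_{a'\in S}\alpha(a')\ell_{a'}(C)>\sum_{a'\in S}\alpha(a')x_{a'}(C)=\beta(C),
\]
which contradicts the feasibility of the LMMF allocation.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:nonempty}}
\begin{proof}
Choose $0<\varepsilon<T$ such that $\varepsilon<\beta(b)$ for all $b$ and $T>\delta_a(B)$ for all $a$. Consider the pairs $(x,t)$ with $0\le x_a\le\delta_a$ and $t\in[\varepsilon,T]^B$. Map $(x,t)$ to the set of $(x',t')$ satisfying two conditions. First, $x'_a(b)=\min(\delta_a(b),\kappa\beta(b))$ for some $\kappa\in h(x_a(B)/t_b)$. Second, $t'_b=\varepsilon$ if $x$ over-allocates $b$, and $t'_b=T$ if $x$ under-allocates $b$. The graph is closed and each value is a nonempty product of intervals, so there is a fixed point.

If $b$ is over-allocated at a fixed point, then some agent has $x_a(b)>\beta(b)>\varepsilon=t_b$. But then $x_a(B)/t_b>1$, so $x_a(b)\le\beta(b)$, a contradiction. If $b$ is under-allocated, then $t_b=T$ and everyone is satiated on $b$. So the fixed point is an NW allocation satisfying \eqref{eq:ration}.
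\end{proof}

\subsection{Proof of Theorem~\ref{thm:GSP}}
\begin{proof}
The mechanism is NW by definition. We use two facts. First, if $r<r'$, then every value in $h(r)$ is at least every value in $h(r')$. Second, an agent with level $0$ is satiated everywhere by \eqref{eq:ration}, and so has no demand for any object of positive supply. Below, primes denote quantities in a second instance.

\emph{EF.} If $v_a\ge v_e$ for agents $a$ and $e$, then $a$ does not envy $e$. If $v_a<v_e$, the first fact gives $x_a(b)\ge\min(\delta_a(b),x_e(b))$ for every $b$, so again $a$ does not envy $e$.

\emph{GSP.} Let a coalition $K$ change the outcome from $\mu$ to $\mu'$ without any member losing true utility. Let $S=\{a:x'_a(B)\ge v_a\}$. Then $S$ contains $K$, and no member of $S$ loses true utility. We claim that every object $b$ satisfies
\begin{equation}\label{eq:gsp}
\sum_{a\in S}\min(\mu'(a,b),d(a,b))\le\mu(S,b).
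\end{equation}
If $b$ is not exhausted in $\mu$, then \eqref{eq:gsp} follows from NW. Assume that $b$ is exhausted in $\mu$.

Suppose that $t'_b<t_b$. Each $a$ in $S$ has either $v_a=0$ or $x'_a(B)/t'_b>v_a/t_b$. In both cases $\min(x'_a(b),\delta_a(b))\le x_a(b)$, which gives \eqref{eq:gsp}.

Suppose that $t'_b\ge t_b$. Each $a$ outside $S$ reports truthfully and has $x'_a(B)/t'_b<v_a/t_b$, so $x'_a(b)\ge x_a(b)$. Thus $\mu'(S,b)\le\beta(b)-\mu(A\setminus S,b)=\mu(S,b)$, which again gives \eqref{eq:gsp}.

Summing \eqref{eq:gsp} over $b$ shows that the total true utility of $S$ does not increase. Since no member of $S$ loses, none gains.

\emph{RM.} Let $\mu$ and $\mu'$ be outcomes for supplies $\beta\le\beta'$, and let $S=\{a:v'_a<v_a\}$. We show that $\mu'(S,b)\ge\mu(S,b)$ for every $b$, which forces $S$ to be empty. This is clear if $\beta(b)=0$ or if $b$ is not exhausted in $\mu'$, so assume otherwise.

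If $t'_b\ge t_b$, then each $a$ in $S$ has $v'_a/t'_b<v_a/t_b$, and so $x'_a(b)\ge x_a(b)$. If $t'_b<t_b$, let $\xi=\beta'(b)/\beta(b)\ge1$. Each $a$ outside $S$ has $v_a=0$ or $v'_a/t'_b>v_a/t_b$, and so $x'_a(b)\le\xi x_a(b)$. Hence $\mu'(S,b)\ge\xi(\beta(b)-\mu(A\setminus S,b))\ge\mu(S,b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:MMF}}
\begin{proof}
Fix an agent $a$ and let $C=\{b:x_a(b)<\min(\beta(b),\delta_a(b))\}$. If $C$ is empty, then $v_a\ge\sigma_a$. Otherwise, every $b$ in $C$ is exhausted, and \eqref{eq:ration} gives $t_b\le sv_a$ and $x_a(b)\ge(1-\theta)\beta(b)$.

Since $x_a(C)<\beta(C)$, some agent $e$ has $x_e(C)>\beta(C)$. Then $x_e(b)>\beta(b)$ for some $b$ in $C$, so $v_e\le t_b$. It follows that $\beta(C)<v_e\le sv_a$. Therefore
\[
\sigma_a\le v_a+\theta\beta(C)\le(1+\theta s)v_a,
\]
and the mechanism is $z$-SI when $\theta s=c$.

Let $\lambda=\min_a\Lambda_a$, which we may assume is positive, and let $\tau_0=\min_av_a$. For $\tau\ge\tau_0$, let $A_\tau=\{a:v_a\le\tau\}$ and $Y(\tau)=\alpha(A_\tau)>0$. Define
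\[
G(\tau)=Y(\tau)+\theta\,(1-Y(\tau/s))\le1.
\]
Suppose that some agent in $A_\tau$ is not satiated on $b$. Then $b$ is exhausted and $t_b\le\tau$. Agents with level above $\tau$ have $x_a(b)\le\beta(b)$, and those with level above $\tau/s$ have $x_a(b)\le(1-\theta)\beta(b)$. Hence $\mu(A_\tau,b)\ge G(\tau)\beta(b)$. On every other object, $\mu(A_\tau,b)=d(A_\tau,b)$. Thus
\[
\tau Y(\tau)\ge\mu(A_\tau,B)\ge G(\tau)\sum_b\min(\beta(b),d(A_\tau,b))\ge G(\tau)\,\lambda\,Y(\tau).
\]
The last step holds because the sum bounds the total LMMF utility of $A_\tau$. So $\tau\ge\lambda G(\tau)$ for all $\tau\ge\tau_0$.

If $s=1$ and $\theta=c$, then $G\ge c$, so $\tau_0\ge c\lambda$. Now let $\theta=s=\sqrt c$. The inequality at $\tau_0/s$ gives $\lambda Y(\tau_0/s)\le\tau_0/s$. The inequality at $\tau_0$ then gives
\[
\tau_0\ge\theta\lambda\,(1-Y(\tau_0/s))\ge\theta\lambda-\tau_0,
\]
so $\tau_0\ge\frac12\sqrt c\,\lambda$.
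\end{proof}

\subsection{Proof of Theorem~\ref{thm:circleLB}}
\begin{proof}
Let $0<k<n$ and $y=k/n$. Object $b_1$ has supply $k$ and object $b_2$ has supply $n$. Each of $k$ agents demands one unit of $b_1$ and nothing else. Each of the other $n-k$ agents demands $y$ units of $b_1$ and one unit of $b_2$, and so has stand-alone utility $1+y$.

All agents can be given utility $1$, and no allocation has total utility above $n$. A $z$-SI and $\rho$-MMF allocation therefore requires $y\rho+(1-y)z(1+y)\le1$, that is,
\[
\rho\le\frac{1-z}{y}+zy.
\]
As $y$ tends to $\sqrt c$ through rationals in $(0,1)$, the right side tends to $2\sqrt{z(1-z)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:EFLB}}
\begin{proof}
Let $n>N\ge1$. In instance $I$, object $b_1$ has supply $(n-N)\rho+1$ and share $w$, and object $b_2$ has supply $n$. There are $N$ large agents, each demanding $w$ units of $b_1$ and one unit of $b_2$. There are $n-N$ small agents, each demanding $\rho$ units of $b_1$ and nothing else.

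For a small agent $a$, let $I_a$ be the instance in which $a$ instead demands one unit of $b_1$. In $I_a$ we can satiate all small agents and give each large agent one unit of $b_2$. By Lemma~\ref{lem:witness}, the LMMF utility of $a$ in $I_a$ is $1$. So the mechanism gives $a$ at least $\rho$ units of $b_1$ in $I_a$.

If the mechanism is SP, it follows that every small agent gets at least $\rho$ units of $b_1$ in $I$. If it is EF, every small agent gets at least $\rho$ units of $b_1$ in $I_a$. In either case we have an instance in which at most one unit of $b_1$ is left for the large agents. One of them has utility at most $1+1/N$, so $z(1+w)\le1+1/N$. As $n\to\infty$ we have $w\to\rho$. Letting $N\to\infty$ then gives $z(1+\rho)\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tools}}
\begin{proof}
(i) Take $d$ as the true profile. Agent $a$ and the agents with zero demand can jointly report $d'$. The latter agents have utility zero in any event, so GSP implies that $a$ does not gain. For the statement on dismissal, let $d$ be the profile after the dismissal and $d'$ the profile before it.

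(ii) Both $\mu_d(a,\cdot)$ and $\mu_{d'}(a,\cdot)$ lie below both demand vectors of $a$. So under either demand vector, $a$ values them at $U_d(a)$ and $U_{d'}(a)$, respectively. Applying SP in both directions gives $U_d(a)=U_{d'}(a)$. If another agent had different utilities at $d$ and $d'$, then that agent and $a$ could profitably deviate from one of these profiles to the other.

(iii) At both profiles, $a$ is satiated on all objects other than $b$. Hence SP gives
\[
\min(\mu_{d'}(a,b),d(a,b))\le\mu_d(a,b)<d(a,b).
\]
Thus $\mu_{d'}(a,\cdot)\le d(a,\cdot)\le d'(a,\cdot)$, and (ii) applies with $d$ and $d'$ exchanged.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gadget}}
\begin{proof}
We use induction on $k$.

\emph{Base case.} For $k=0$, let $W=(1)$ and $n_0=\lceil1/\gamma\rceil$. Let one agent outside $F$ demand one unit of the object in $B^*$, and let $O=B^*$.

\emph{Induction step.} Let $k\ge1$. Choose a positive integer $m$ such that $w=q^k/m$ is at most $\varepsilon\gamma/4$, and set
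\[
\varepsilon'=\eta w/2,\qquad N=\lceil2/(\eta w)\rceil,\qquad\gamma'=\gamma/(2N).
\]
Let $W$ consist of $N$ copies of the list for $(k-1,\varepsilon',\gamma')$, together with $m$ entries equal to $w$. We call the objects for these $m$ entries \emph{new}, and the other objects in $B^*$ \emph{old}. Choose $n_0$ so that, for all $n\ge n_0$, the induction hypothesis applies and
\[
m\le\eta n/8,\qquad N\le n/2,\qquad\gamma n\ge4,\qquad nw\ge1.
\]

Apply the induction hypothesis $N$ times, each time adding the agents already used to $F$. This is permitted because $N\gamma'\le\gamma$. We obtain $(k-1,\varepsilon')$-gadgets with pairwise disjoint agents and objects, which use at most $\gamma n/2$ agents in all. Let $r_i$ be the root of the $i$th gadget, and let $P_i\le(1+\eta)q^{k-1}$ be its total demand for the distinguished objects of that gadget. The \emph{crowd} consists of all agents outside $F$ and outside these gadgets. It has at least $(1-\eta/8)n$ members.

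Start from the following profile. The agents in the $N$ gadgets have their gadget demands. In addition, each $r_i$ demands $w$ units of every new object. Each member of the crowd demands $(1+\eta)w$ units of every new object. All other demands are zero.

We will change only the demands of the $r_i$ and of the crowd for new objects. At every such profile,
\begin{equation}\label{eq:old}
r_i\text{ receives between }P_i\text{ and }P_i+\varepsilon'\text{ units of old objects.}
\end{equation}
The lower bound holds because the distinguished objects remain uncontested. The upper bound follows from (G2) and Lemma~\ref{lem:tools}(i), with the profile of the $i$th gadget as $d$.

Let $U_i$ be the utility of $r_i$ at the starting profile. By (G1), the stand-alone utility of $r_i$ is at least $P_i/(1+\eta)+q^k$. Since the mechanism is $z$-SI,
\begin{equation}\label{eq:forced}
U_i-P_i-\varepsilon'\ge zq^k-(1+\eta-z)q^{k-1}-\varepsilon'\ge2\eta q^{k-1}-\varepsilon'\ge\eta q^k=\eta mw.
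\end{equation}
Here we used $zq-(1+\eta-z)=4\eta-z\eta-\eta\ge2\eta$. We now modify the profile in four steps.

\emph{Step 1: fix the holdings of the roots.} For $i=1,\dots,N$ in turn, lower the demands of $r_i$ for new objects to the amounts that $r_i$ currently receives. By Lemma~\ref{lem:tools}(ii), no utility changes. Let $Q_i$ be the resulting total demand of $r_i$ for new objects. By \eqref{eq:old} and \eqref{eq:forced},
\[
\eta mw\le Q_i\le U_i-P_i.
\]
Hence there is a new object $b$ for which the roots together demand at least $N\eta w$. Let $O$ be the set of the other new objects.

In the remaining steps, the demand of $r_i$ for $b$ does not change, its demands for objects in $O$ do not increase, and its utility does not decrease. By \eqref{eq:old}, $r_i$ therefore always receives at least $U_i-P_i-\varepsilon'\ge Q_i-\varepsilon'$ units of new objects. So its demand for $b$ is met to within $\varepsilon'$. Since $N\eta w-N\varepsilon'\ge1$, from now on
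\begin{equation}\label{eq:hold}
r_1,\dots,r_N\text{ together receive at least one unit of }b.
\end{equation}

\emph{Step 2: make $O$ uncontested.} While some agent has unmet demand greater than $w/(2n)$ for an object in $O$, lower that demand to the amount received. By Lemma~\ref{lem:tools}(ii), no utility changes. The process terminates, because each iteration lowers the total demand by more than $w/(2n)$. Afterwards, the total demand for each object in $O$ is at most $nw+w/2$.

If such an object is still contested, then the crowd demands more than $nw-Nw\ge nw/2$ units of it. So some member of the crowd demands at least $w/2$ units. Dismiss one such member for each contested object in $O$. By Lemma~\ref{lem:tools}(i), no remaining agent is hurt. All objects in $O$ are now uncontested, and at least $(1-\eta/4)n$ members of the crowd remain.

From here on, each member of the crowd is satiated on $O$. Hence a change in demands for $b$ that preserves all utilities also preserves the amount of $b$ that each member receives.

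\emph{Step 3: shrink the crowd.} Each remaining member still demands $(1+\eta)w$ units of $b$. At most $n/(1+\eta)\le(1-3\eta/4)n$ of them are satiated on $b$, so at least $\eta n/2$ are not. Let $L$ be a set of $\lfloor\gamma n/2\rfloor$ members who are not satiated on $b$.

Raise the demands of the members of $L$ for $b$ to $nw$, one at a time. Lemma~\ref{lem:tools}(iii) applies each time: no utility changes, so the members not yet treated remain unsatiated. Then dismiss all members of the crowd outside $L$, which hurts no remaining agent. By \eqref{eq:hold}, the members of $L$ now receive at most $nw-1$ units of $b$ in total.

\emph{Step 4: choose the new root.} Let $r$ be a member of $L$ who receives the least of $b$. Since $|L|\ge\gamma n/4$, this amount is at most $4w/\gamma\le\varepsilon$. For each other member of $L$ in turn, lower their demand for $b$ to the amount they receive. By Lemma~\ref{lem:tools}(ii), no utility changes. So $r$ still receives at most $\varepsilon$ units of $b$, and the other members of $L$ together demand at most $nw-1$ units of $b$.

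The new gadget consists of $L$ and the agents of the $N$ earlier gadgets, with root $r$, object set $B^*$, distinguished subset $O$, and the final profile. It has at most $\gamma n$ agents, none of them in $F$.

Condition (G1) holds because $O$ is uncontested and $r$ demands at most $(1+\eta)w$ units of each of its $m-1$ objects. Condition (G2) was established in Step~4. For (G3), note that $r$ demands $nw\ge1$ units of $b$. Combine the allocations given by (G3) for the $N$ earlier gadgets. These use only old objects, and they give each $r_i$ utility at least $1$. Then give the members of $L$ their full demands, except that $r$ receives exactly one unit of $b$. This is feasible by Steps~2 and~4, and it gives every agent the required utility.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:GSPLB}}
\begin{proof}
Consider any mechanism that is NW, GSP, and $z$-SI. Choose $k$ with $(1+\eta)q^k<\rho/2$. Apply Lemma~\ref{lem:gadget} with $\varepsilon=\rho/2$, $\gamma=\eta/8$, $F=\emptyset$, and $B=B^*$. By (G1) and (G2), the mechanism gives the root utility less than $\rho$. By (G3) and Lemma~\ref{lem:witness}, the LMMF utility of the root is at least $1$. Hence the mechanism is not $\rho$-LMMF.
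\end{proof}

\end{document}
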